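# The Price of Sign Preservation in Spillover Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax procedures for spillover experiments correlate the assignments and whiten the instrument. If the linear exposure model behind them is misspecified, the estimand can be negative even though treatment never lowers any outcome. We ask how much variance it costs to rule this out. The answer depends on whether the Schatten exponent $p$, which indexes the class of error distributions, is an integer. If it is, the worst-case price over all networks is exactly $\pi/2$. This bound is met by using as the instrument the Gaussian vector from which the assignment was drawn. For every other finite $p$ the price can grow as a power of the sample size, and we find the exact power for $p\in[3/2,2)$. On any given network, a convex program yields a sign-preserving procedure within a factor $\pi/2$ of the best one.

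## 1 Introduction

Researchers usually estimate spillovers by regressing outcomes on a weighted count of treated neighbors. Few believe this model literally. Some links matter more than others, responses are nonlinear, and effects travel beyond the measured network. The hope is that the coefficient still summarizes the true effects. At a minimum, it should not be negative when treating an additional unit never lowers anyone's outcome. We call this property *sign preservation*.

Borusyak, Hull, and Munro (2026, henceforth BHM) derive the design and recentered instrument that minimize worst-case approximate variance in the linear model. The worst case is over errors whose second-moment matrix has bounded Schatten-$p$ norm. Their estimand is a convex average of effects when each unit has its own linear slope. They note that this guarantee does not generally survive nonlinear responses or heterogeneous direct effects. Independent randomization with an unwhitened instrument does preserve signs, but it can inflate the variance by a factor as large as the size of a peer group.

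This paper asks what sign preservation costs when the design and instrument are both chosen optimally. We define its *price* as the ratio of the minimax variance with the requirement to the minimax variance without it.

We answer in three steps. First, we show that the constrained problem is equivalent, up to a factor $\pi/2$, to the unconstrained problem on the least informative network obtained by *strengthening* links. Intuitively, a sign-preserving instrument can only gain first-stage strength when a link is strengthened, so its guarantee carries over to every such network.

Second, for integer $p$, strengthening links never reduces information, and the price is at most $\pi/2$. The researcher can keep BHM's randomization and change only the instrument. We show that no smaller constant is possible, for any integer $p$.

Third, for non-integer $p$, strengthening links can destroy information, and the price can be polynomial in the sample size. This happens even if the researcher only wants protection against link weights that are wrong by one percent. Turning to other estimators does not help.

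We also show that, for integer $p$, contamination from direct effects can be removed at a bounded cost.

This paper adds to a literature on negative weights (Angrist, Graddy, and Imbens, 2000; Borusyak and Hull, 2024; Goldsmith-Pinkham, Hull, and Kolesár, 2024). Under interference, the closest work is Leung (2026), who builds on Sävje (2024). He shows that exposure contrasts can reverse signs under correlated assignment. He also gives conditions that prevent this, including independent assignment, saturation designs, and restrictions on interference. We leave interference unrestricted, optimize over all designs and recentered instruments, and quantify the loss.

We also build on Gaussian rounding (Goemans and Williamson, 1995; Nesterov, 1998), which BHM, Guo, Liang, and Toulis (2026), and Thiyageswaran et al. (2026) apply to experimental design. Our expression for the estimand is a form of Stein's (1981) identity. Our proof that $\pi/2$ is sharp borrows the split into large and small coefficients used in dictatorship tests (Khot et al., 2007), and its network adapts an idea from McFarland's (1973) difference sets.

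Lastly, the role of integers comes from the majorant problem of Hardy and Littlewood (1935). Schatten norms of even order are monotone under entrywise domination, and those of other finite orders are not (Boas, 1962; Peller, 1980; Simon, 1981). Product constructions amplify the failure (Bachelis, 1973; Green and Ruzsa, 2004; Mockenhaupt and Schlag, 2009). We use these known facts, along with the interpolation argument of Green and Ruzsa (2004, Proposition 5). To our knowledge, they have not previously been connected to causal estimands.

Section 2 develops the theory. Section 3 describes implementation, and Section 4 concludes. All proofs are in the appendix.

## 2 Theory

### 2.1 Setting

There are $K$ shocks $g\in\{0,1\}^K$ and $N$ outcomes. The working model is
$$y=\beta x+\varepsilon,\qquad x=Wg,$$
where $W$ is a known $N\times K$ matrix with nonnegative entries and nonzero columns $w_1,\dots,w_K$. Inequalities between matrices are entrywise, $\|\cdot\|_r$ is the Schatten-$r$ norm, and $\langle T,W\rangle=\sum_{i,k}T_{ik}w_{ik}$.

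A *procedure* is a joint distribution of $g$ and an instrument $z\in\mathbb R^N$, drawn independently of $\varepsilon$. We require $E[z]=0$, a finite $Q=E[zz']$, and $E[z'x]>0$. The estimator is $\hat\beta=z'y/z'x$.

We allow $z$ to depend on auxiliary randomness. This does not change any optimal value, since replacing $z$ by $E[z\mid g]$ preserves its covariance with every function of $g$ and weakly reduces $Q$.

Following BHM, fix $p\in[1,\infty]$ and let $\mathcal F_p(\sigma)$ contain the error distributions with $\|E[\varepsilon\varepsilon']\|_p\le N^{1/p}\sigma^2$. Let $1/p+1/q=1$. By Schatten duality, the worst-case approximate variance is
$$\max_{\mathcal F_p(\sigma)}\frac{\operatorname{Var}(z'\varepsilon)}{E[z'x]^2}=\frac{4N^{1/p}\sigma^2}{P},\qquad P=\frac{4E[z'x]^2}{\|Q\|_q}.$$
We call $P$ the *precision* of the procedure.

Now suppose outcomes actually follow arbitrary potential outcome functions $y_i(g)$. The estimand is $\theta=E[z'y(g)]/E[z'x]$. A procedure is *sign-preserving* if $\theta\ge0$ whenever every $y_i(\cdot)$ is nondecreasing. Equivalently,
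$$E[z_if(g)]\ge0\quad\text{for all } i \text{ and all nondecreasing } f.\tag{1}$$

Let $P_p^*(W)$ be the supremum of $P$ over all procedures, and let $P_p^+(W)$ be its supremum over sign-preserving ones. The price of sign preservation is
$$\Pi_p(W)=P_p^*(W)/P_p^+(W).$$
Thus precision is evaluated in the working model, while the interpretation must hold outside it.

### 2.2 Optimal Design and Instrument

Let $\mathcal T_p$ be the set of $N\times K$ matrices $T$ for which some $Q$ and $R$ satisfy
$$\begin{pmatrix}Q&T\\T'&R\end{pmatrix}\succeq0,\qquad \|Q\|_q\le1,\qquad R_{kk}=1\text{ for all }k.\tag{2}$$
This set is compact, convex, and symmetric about zero. Define
$$\Gamma_p(X)=\max_{T\in\mathcal T_p}\langle T,X\rangle,\qquad \Gamma_p^+(W)=\max_{T\in\mathcal T_p,\ T\ge0}\langle T,W\rangle .$$
Both are convex programs, and $\Gamma_p$ is a norm. Write $D_\ell=\operatorname{diag}(\ell)$ for a strictly positive probability vector $\ell\in\mathbb R^K$.

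**Lemma 1.** *For any real $N\times K$ matrix $X$ with columns $X_k$,*
$$\Gamma_p(X)=\max_{Q\succeq0,\ \|Q\|_q\le1}\sum_k(X_k'QX_k)^{1/2}=\inf_\ell\|XD_\ell^{-1/2}\|_{2p}.\tag{3}$$
*Moreover,*
$$\Gamma_p^+(W)=\inf_{\tilde W\ge W}\Gamma_p(\tilde W).\tag{4}$$

The last expression in (3) identifies $\Gamma_p(W)^2$ as the precision in BHM's relaxed problem.

Any solution of (2) defines a *Gaussian procedure*. Draw $(z,\xi)$ from the centered normal distribution with that covariance matrix, assign $g_k=\mathbf 1[\xi_k>0]$, and use $z$ as the instrument. Let $\Delta_ky_i(g)$ denote the effect on $y_i$ of switching $g_k$ from zero to one, holding the other shocks fixed.

**Theorem 1.** *For every $W$ and $p\in[1,\infty]$,*
$$\tfrac2\pi\Gamma_p(W)^2\le P_p^*(W)\le\Gamma_p(W)^2,\qquad \tfrac2\pi\Gamma_p^+(W)^2\le P_p^+(W)\le\Gamma_p^+(W)^2 .$$
*A Gaussian procedure with $T\ge0$ and $\langle T,W\rangle>0$ is sign-preserving and has precision at least $\frac2\pi\langle T,W\rangle^2$. If no two coordinates of $\xi$ are perfectly correlated, its estimand is*
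$$\theta=\frac{\sum_{i,k}T_{ik}\,E[\Delta_ky_i(g)\mid\xi_k=0]}{\sum_{i,k}T_{ik}w_{ik}}.\tag{5}$$

The bounds on $P_p^*$ are due to BHM. The upper bound on $P_p^+$ uses (1) only for linear $f$. Hence protection against all nonlinear models costs at most a factor $\pi/2$ more than protection against linear ones.

If outcomes depend only on linked shocks, (5) is a convex average of the effects per unit of exposure, $\Delta_ky_i/w_{ik}$. This covers every dose-response model $y_i=f_i(x_i)$.

### 2.3 The Price of Sign Preservation

By (4), the price depends on whether strengthening links can reduce $\Gamma_p$. We begin with the case where it cannot.

**Theorem 2.** *Let $p$ be a positive integer.*

*(a) Let $\ell$ minimize $\operatorname{tr}(G^p)$, where $G=WD_\ell^{-1}W'$. The procedure*
$$z\sim\mathcal N(0,G^{p-1}),\qquad g_k=\mathbf 1[w_k'z>0]\tag{6}$$
*is sign-preserving and has precision $\frac2\pi\Gamma_p(W)^2$.*

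*(b) Over all networks, $\sup_W\Pi_p(W)=\pi/2$.*

Intuitively, an integer power of $G$ counts walks in the network, so it has nonnegative entries. Raising $z_i$ therefore pushes every shock weakly toward treatment.

Part (b) says that the loss is not an artifact of Gaussian rounding. In the networks we construct, no sign-preserving procedure of any kind does appreciably better. At $p=\infty$ the price is one, because BHM's optimum treats everyone or no one and does not whiten.

Fractional powers of $G$ can have negative entries. The next result shows that no other choice of design or instrument repairs this.

**Theorem 3.** *Let $p\in(1,\infty)$ be a non-integer, let $m=\lfloor p\rfloor$, and let $\kappa(p)=(p-m)(m+1-p)/p^2$.*

*(a) Every network satisfies $\Pi_p(W)\le\frac\pi2N^{\kappa(p)}$.*

*(b) There is $c(p)>0$ such that, for every $\alpha\in(0,1)$, some networks with $N=K$ satisfy*
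$$\Pi_p(W)\ge\alpha^2N^{c(p)}/32 .$$
*Their sizes $N$ tend to infinity with bounded consecutive ratios. The bound holds even if (1) is weakened to $\theta\ge0$ in one linear model $y=W^\flat g$, where each entry of $W^\flat$ is the corresponding entry of $W$ multiplied by $\frac{1+\alpha}{1-\alpha}$ or its reciprocal.*

*(c) For $p\in[3/2,2)$ one can take $c(p)=\kappa(p)$.*

Adding isolated outcome units does not change the price. So for $p\in[3/2,2)$, the worst price among networks with $N$ outcome units has exact order $N^{(p-1)(2-p)/p^2}$. It is $\pi/2$ in the worst case at $p=1$ and $p=2$, but of order $N^{1/9}$ at $p=3/2$.

Part (b) also describes a fragility. On large networks of this kind, *every* procedure within a constant factor of the minimax variance has a negative estimand in a model where all link effects are positive and nearly equal.

### 2.4 Extensions

**Direct effects.** Suppose intervention and outcome units coincide and $w_{ii}=0$. The researcher may then want own-treatment effects to receive no weight.

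**Proposition 1.** *For integer $p$, there is a sign-preserving Gaussian procedure with precision at least $P_p^*(W)/(2\pi)$ for which (5) holds with $T_{ii}=0$ for all $i$. If $p=1$ and no two columns of $W$ are proportional, procedure (6) has this property with $\pi/2$ in place of $2\pi$, and it gives zero weight to every unlinked pair.*

Since $E[z'g]=0$ for these procedures, adding own treatment to the model changes neither the spillover estimand nor its approximate variance (BHM, Lemma 1). There is no contamination bias, however heterogeneous the direct effects are.

**Other estimators.** The obstruction in Theorem 3 is not specific to instrumental variables. Let $V^*=4N^{1/p}\sigma^2/P_p^*(W)$ be the unconstrained minimax variance.

**Proposition 2.** *Let $\tilde W\ge W$ and $b>0$. There is a Gaussian error distribution in $\mathcal F_p(\sigma)$ such that, under every design, the distributions of $(g,y)$ in the models*
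$$y=-bWg+\varepsilon\qquad\text{and}\qquad y=b(\tilde W-W)g+\varepsilon$$
*are within total variation distance $\dfrac{b}{\sqrt{V^*}}\cdot\dfrac{\Gamma_p(\tilde W)}{\Gamma_p(W)}$.*

In the networks of Theorem 3, taking $\tilde W=W+W^\flat$ makes the last ratio $O(N^{-c(p)/2}/\alpha)$. No test can then reliably distinguish uniformly negative effects from nearly uniform positive ones, even when the effects are a polynomially large number of minimax standard errors.

## 3 Feasible Designs and Special Cases

Procedure (6) requires no new randomization scheme. The covariance matrix of $(w_k'z/\ell_k)_k$ is $D_\ell^{-1}W'G^{p-1}WD_\ell^{-1}$, which is proportional to BHM's relaxed solution. So $g$ follows their Gaussian rounding design, and the researcher only needs to save the normal draws that generated it.

**The case $p=1$.** Draw an independent standard normal $\eta_i$ for each outcome unit. Treat $k$ if $\sum_iw_{ik}\eta_i>0$, and report
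$$\hat\beta=\frac{\sum_i\eta_iy_i}{\sum_i\eta_ix_i}.$$
The weight on link $(i,k)$ is proportional to $w_{ik}^2/\|w_k\|_2$.

**The case $p=2$.** Draw $\eta\sim\mathcal N(0,I_K)$, set $z=WD_\ell^{-1/2}\eta$, and treat $k$ if $w_k'z>0$.

**A sign reversal.** The change of instrument matters even in small networks. Let $p=1$ and let $W$ have rows $(1,0)$, $(1,1)$, and $(0,1)$. The latent correlation is $1/2$, so the shocks have correlation $1/3$. BHM's whitened instrument $z^*$ then satisfies
$$E[z^*g']=\tfrac13Wv_+v_+'+\tfrac1{\sqrt6}Wv_-v_-',\qquad v_\pm=(1,\pm1)'/\sqrt2 .$$
Thus $E[z_1^*g_2]=\frac12(\frac13-\frac1{\sqrt6})<0$, and a positive effect of shock 2 on unit 1 enters with a negative weight. By continuity, this persists when the zeros in $W$ are replaced by small positive weights.

Procedure (6) has the same worst-case variance guarantee as BHM's feasible estimator. However, it always pays the full factor $\pi/2$ relative to the relaxed bound, or about 25% in standard errors, whereas they report much smaller losses in their applications. Replacing $z$ by $E[z\mid g]$ keeps the estimand and can only reduce this cost.

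## 4 Conclusion

Sign preservation under arbitrary interference has a bounded price when the Schatten exponent is an integer, and an unbounded one for every other finite exponent. This gives a reason to choose an integer $p$, together with a simple instrument for that choice.

Several questions remain. First, we have not determined the exponent in Theorem 3 outside $[3/2,2)$. Second, our lower bounds use outcomes that depend on more than $x_i$, so the price could be smaller if only dose-response models are a concern. Finally, an instrument orthogonalized to an intercept has $\sum_iE[z_ig_k]=0$ for each $k$, which is incompatible with (1) and a nonzero first stage. Subtracting a predetermined prediction from $y$ is harmless, but exact partialling out requires restrictions on interference.

# Appendix

## A Proofs of Main Results

### A.1 Lemma 1

View (2) as the covariance matrix of $(z,\xi)$. Then
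$$\langle T,X\rangle=\sum_k\operatorname{Cov}(X_k'z,\xi_k)\le\sum_k(X_k'QX_k)^{1/2}.$$
Equality holds when $\xi_k$ is the standardized version of $X_k'z$, or an independent standard normal if $X_k'z$ is degenerate. This proves the first equality in (3).

By Cauchy–Schwarz, the square of the last sum equals $\inf_\ell\operatorname{tr}(QXD_\ell^{-1}X')$. This objective is linear in $Q$ and convex in $\ell$, and $Q$ ranges over a compact convex set. Sion's minimax theorem and Schatten duality give $\Gamma_p(X)^2=\inf_\ell\|XD_\ell^{-1}X'\|_p$, which is the second equality.

For (4), note that $\inf_{\tilde W\ge W}\langle T,\tilde W\rangle$ equals $\langle T,W\rangle$ if $T\ge0$ and $-\infty$ otherwise. Maximize over $T\in\mathcal T_p$ and apply the minimax theorem again. ∎

### A.2 Theorem 1

Take any procedure, rescale $z$ so that $\|Q\|_q=1$, and let $s=2g-\mathbf 1$. The second-moment matrix of $(z,s)$ satisfies (2) with $T=2E[zg']$. Hence
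$$2E[z'Xg]=\langle T,X\rangle\le\Gamma_p(X)\quad\text{for every }X,\tag{A1}$$
and $P=\langle T,W\rangle^2$. If the procedure is sign-preserving, (1) with $f(g)=g_k$ gives $T\ge0$. Both upper bounds follow.

Now take a Gaussian procedure and let $T_i\in\mathbb R^K$ be the $i$th row of $T$. Tilting the distribution by $\exp(tz_i-t^2Q_{ii}/2)$ shifts $\xi$ by $tT_i$. So for any bounded measurable $F$,
$$E[z_iF(\xi)]=\frac{d}{dt}E[F(\xi+tT_i)]\Big|_{t=0}.\tag{A2}$$
With $F(\xi)=\mathbf 1[\xi_k>0]$ this gives $E[z_ig_k]=T_{ik}/\sqrt{2\pi}$, so $P\ge\frac2\pi\langle T,W\rangle^2$. If $T\ge0$ and $f$ is nondecreasing, (A2) applied to $F(\xi)=f(g(\xi))$ gives (1). Both lower bounds follow by choosing the maximizing $T$.

For (5), the shift by $tT_i$ switches shock $k$ on exactly when $-tT_{ik}<\xi_k\le0$. This has probability $tT_{ik}/\sqrt{2\pi}+o(t)$. Without perfect correlations, two switches occur with probability $O(t^2)$, and the conditional distribution of the other shocks is continuous in $\xi_k$. Therefore
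$$E[z_iy_i(g)]=\frac1{\sqrt{2\pi}}\sum_kT_{ik}E[\Delta_ky_i(g)\mid\xi_k=0].$$
Summing over $i$ and dividing by $E[z'x]$ gives (5). ∎

### A.3 Theorem 2(a)

Since $W$ has no zero column, $\operatorname{tr}(G^p)$ diverges at the boundary of the simplex, so a minimizer $\ell>0$ exists. The first-order conditions say that $w_k'G^{p-1}w_k/\ell_k^2$ does not depend on $k$. Multiplying by $\ell_k$ and summing shows that its value is $\operatorname{tr}(G^p)$.

For $Q=G^{p-1}$ we therefore have
$$\sum_k(w_k'Qw_k)^{1/2}=\operatorname{tr}(G^p)^{1/2},\qquad \|Q\|_q=\operatorname{tr}(G^p)^{(p-1)/p}.$$
After rescaling $z$, (6) is a Gaussian procedure with $\|Q\|_q=1$ and $\langle T,W\rangle^2=\|G\|_p=\Gamma_p(W)^2$. Its matrix $T$ is a positive multiple of $G^{p-1}WD_\ell^{-1}$, which is nonnegative. The claim follows from Appendix A.2. In particular, $\Pi_p(W)\le\pi/2$. ∎

### A.4 Theorem 2(b)

We construct networks on which a special family of instruments beats Gaussian rounding by a factor of almost $\pi/2$. We then show that a sign-preserving procedure cannot exploit this family, and that nothing else does appreciably better than Gaussian rounding.

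**Notation.** Outcome units are the points of $\mathbb G=\mathbb F_2^n\times\mathbb F_2^n$, so $N=4^n$. For functions on $\mathbb G$, write $\bar f$ for the average and $f^\circ=f-\bar f$. In this subsection, $\langle f,h\rangle$ is the average of $fh$, and $|f|_1,|f|_2,|f|_\infty$ are the norms under the uniform distribution. The product $w'f$ remains an unnormalized sum. Define
$$\zeta(i)=(-1)^{i_1\cdot i_2},\qquad[i,j]=(-1)^{i_1\cdot j_2+i_2\cdot j_1},$$
so that $\zeta(i+j)=\zeta(i)\zeta(j)[i,j]$. Call $i$ and $j$ orthogonal if $[i,j]=1$. The functions $\chi_a=[a,\cdot]$ and $b_a=\zeta\chi_a$, for $a\in\mathbb G$, form two orthonormal bases with $|\langle b_a,\chi_{a'}\rangle|=N^{-1/2}$.

**Random columns.** Fix a power of two $M\le2^n$. Draw uniformly a subspace $U$ with $M$ elements, all mutually orthogonal. Its orthogonal complement $U^\perp$ contains $U$ and has $M$ cosets. Draw points $t_1,\dots,t_M$ independently and uniformly, one from each coset. Let $w$ be $1/M$ times the indicator of $\bigcup_l(t_l+U)$, a set of $M^2$ points. We call $w$ a column of scale $M$. It has three properties.

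*(i) $|w'b_a|=1$ for all $a$.* For $u\in U$ we have $b_a(t+u)=b_a(t)\zeta(u)[t+a,u]$. The function $\zeta$ restricts to a character of $U$. As $l$ varies, $[t_l+a,\cdot]$ runs through all characters of $U$. So $b_a$ sums to $\pm M$ over exactly one set $t_l+U$, and to zero over the others.

*(ii) $E|w'f|\le M|f|_1$, and $E(w'f)^2\le|f|_2^2$ if $\bar f=0$.* The distribution of $w$ is invariant under translations and symplectic maps, which together act 2-transitively. A point is thus in the support with probability $M^2/N$, and all pairs of distinct points are in it with a common probability. The first claim follows. For the second, the cross terms contribute a nonnegative multiple of $\sum_{i\ne j}f(i)f(j)=-\sum_if(i)^2$.

*(iii) $E|w'\chi_a|\le M^{-1/2}$ for $a\ne0$.* We have $w'\chi_a=0$ unless $a\in U^\perp$, an event of probability at most $1/M$. Apply (ii) and Cauchy–Schwarz.

**Lemma A1.** *Fix $M$ and $C$. If $\bar f=0$, $|f|_2\le1$, and $|f|_\infty\le C$, then $E|w'f|\le\sqrt{2/\pi}+C_0L^{1/6}$. Here $C_0$ is an absolute constant and*
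$$L=\frac{C^2}{M^2}+\frac3M+\max_a\langle f,\chi_a\rangle^2+\max_a\langle f,b_a\rangle^2+o(1),$$
*with $o(1)$ uniform in $f$ as $n\to\infty$.*

*Proof.* Write $w'f=\sum_lY_l$, where $Y_l=M^{-1}\sum_{u\in U}f(t_l+u)$. Given $U$, the $Y_l$ are independent and their means sum to $M\bar f=0$.

For independent centered variables $Z_l$ with total variance $v^2$, we have
$$E\Big|\sum_lZ_l\Big|\le\sqrt{2/\pi}\,v+O\Big(\big(\textstyle\sum_lE|Z_l|^3\big)^{1/3}\Big).$$
This is Lindeberg's replacement argument applied to $t\mapsto\sqrt{t^2+h^2}$, whose third derivative is $O(h^{-2})$, followed by optimizing $h$. Also, $\sum_lE|Z_l|^3\le v(\sum_lEZ_l^4)^{1/2}$.

Apply these bounds given $U$ to the centered $Y_l$, and then average over $U$ using Jensen and Cauchy–Schwarz. We have $Ev^2\le1$ by (ii), and centering multiplies fourth moments by at most 16. So it suffices to show that $L$ bounds
$$E\sum_lY_l^4=M^{-3}E\sum_{u_1,\dots,u_4\in U}\ \prod_{j=1}^4f(t+u_j),$$
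where $t$ is uniform on $\mathbb G$.

Index the elements of $U$ by their coordinates in a uniformly random basis. By Witt's theorem, any affinely independent points of $t+U$ are distributed as $t,t+v_1,\dots,t+v_d$, with $(v_j)$ uniform among linearly independent, mutually orthogonal tuples. For $d\le3$, up to an error $O(C^4/N)$, we may take the $v_j$ independent and uniform and insert the weight $\prod_{j<j'}(1+[v_j,v_{j'}])$. There are four kinds of quadruples.

- The $M$ constant quadruples each contribute $|f^2|_2^2\le C^2$.
- The at most $3M^2$ quadruples made of two distinct pairs each contribute at most $1+o(1)$.
- The at most $M^3$ quadruples of distinct points summing to zero each contribute, up to $o(1)$,
$$E\big[f(t)f(t+v_1)f(t+v_2)f(t+v_1+v_2)(1+[v_1,v_2])\big]=\sum_a\langle f,\chi_a\rangle^4+\sum_a\langle f,b_a\rangle^4 .$$
The equality holds because the product of $\zeta$ over these four points is $[v_1,v_2]$.
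- In every other quadruple, the distinct points are affinely independent and one of them occurs only once. Expand the weight. Its constant term contributes zero, since $\bar f=0$. Each other term contains some factor $[v_j,v_{j'}]$. After fixing the remaining variables, it has the form $E[h(v_j)h'(v_{j'})[v_j,v_{j'}]]$. This is $O(C^4N^{-1/2})$, because $[\cdot,\cdot]$ is a Hadamard matrix.

Adding these contributions and using Parseval's identity completes the proof. ∎

**The network.** Fix $\gamma\in(0,1/2)$ and $J=\lceil\gamma^{-2}\rceil$. Choose powers of two with $M_1\ge\gamma^{-4}$ and $M_{j+1}\ge\gamma^{-2}M_j$ for $j<J$. Let the columns of $W$ list all columns of these scales, with repetitions, so that a uniformly chosen column is a random column of scale $M_j$ with $j$ uniform. We hold $\gamma$ and the scales fixed and let $n\to\infty$.

**Lemma A2.** *For large $n$, every $f$ with $\bar f=0$, $|f|_2\le1$, and $\max_a|\langle f,b_a\rangle|\le\gamma$ satisfies*
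$$K^{-1}\sum_k|w_k'f|\le\sqrt{2/\pi}+O(\gamma^{1/3}),$$
*with an absolute implied constant.*

*Proof.* At scale $M=M_j$, split $f=f_{\rm lo}+f_{\rm mid}+f_{\rm hi}$ according to whether $|f(i)|$ lies in $[0,\gamma M]$, $(\gamma M,M/\gamma]$, or $(M/\gamma,\infty)$. Since $\bar f=0$, we may center each part.

The middle ranges are disjoint across scales. By (ii), the average over $j$ of $E|w'f_{\rm mid}^\circ|$ is at most $J^{-1/2}\le\gamma$. Next, $|f_{\rm hi}|_1\le\gamma/M$, so (ii) gives $E|w'f_{\rm hi}^\circ|\le2\gamma$.

Let $f_1=f_{\rm lo}^\circ$. Then $|f_1|_2\le1$, $|f_1|_\infty\le2\gamma M$, and $|f-f_1|_1\le2/(\gamma M)\le\gamma$. In particular, $|\langle f_1,b_a\rangle|\le2\gamma$ for all $a$.

Let $f_2$ collect the terms of the $\chi$-expansion of $f_1$ whose coefficients exceed $\gamma$ in absolute value. These absolute values sum to at most $1/\gamma$. By (iii), $E|w'f_2|\le1/(\gamma\sqrt M)\le\gamma$.

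The remainder $f_1-f_2$ has mean zero, $L^2$ norm at most one, and sup norm at most $3\gamma M$. Its $\chi$-coefficients are at most $\gamma$ in absolute value, and its $b$-coefficients are at most $2\gamma+N^{-1/2}/\gamma$. Lemma A1 applies with $L=O(\gamma^2)$. ∎

**Unconstrained precision.** Let $z=\pm b_a$, with a uniform sign and a uniform index $a$. Set $g_k=(1+w_k'z)/2$, which is binary by (i). Then $Q=I$ and $E[z'x]=K/2$, so
$$P_p^*(W)\ge K^2N^{-1/q}.\tag{A3}$$

**Sign-preserving precision.** Take any sign-preserving procedure and rescale it so that $\|Q\|_q=N^{1/q}$. Then
$$E|z|_2^2=\operatorname{tr}(Q)/N\le1,\qquad E\bar z^2\le\|Q\|_\infty/N\le N^{-1/p}.$$
For $s\in[-1,1]^K$ let $h=(N/K)Ws$, so that $\langle f,h\rangle=K^{-1}\sum_ks_kw_k'f$. With $s=2g-\mathbf 1$, the precision is $K^2N^{-1/q}(E\langle z,h\rangle)^2$.

By (ii), $|h^\circ|_2^2=\langle h^\circ,h\rangle\le|h^\circ|_2$. So the coefficients $\rho_a=\langle b_a,h^\circ\rangle$ satisfy $\sum_a\rho_a^2\le1$. Let $\tilde\rho_a$ be $\rho_a$ clipped to $[-\tau,\tau]$, where $\tau=\gamma/3$, and write
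$$h=\bar h+F+f,\qquad F=\sum_a(\rho_a-\tilde\rho_a)b_a,\qquad f=\sum_a\tilde\rho_ab_a .$$
We bound the contribution of each term to $E\langle z,h\rangle$.

First, $|\bar h|\le M_J$, so $E[\bar z\bar h]\le M_JN^{-1/(2p)}=o(1)$.

Second, by (i), $|\partial\rho_a/\partial s_k|=|w_k'b_a^\circ|/K\le(1+M_JN^{-1/2})/K\le2/K$ for large $n$. At any $s$, at most $\tau^{-2}$ coefficients have $|\rho_a|\ge\tau$. Hence $F(i)$ is Lipschitz in each $s_k$ with constant $2\tau^{-2}/K$. Writing $\bar s=K^{-1}\sum_ks_k$, it follows that $2\tau^{-2}\bar s-F(i)$ is a nondecreasing function of $g$. Apply (1) to this function and average over $i$:
$$E\langle z,F\rangle\le2\tau^{-2}E[\bar z\bar s]\le2\tau^{-2}N^{-1/(2p)}=o(1).$$

Third, for every $s$,
$$|f|_2^2\le\sum_a\tilde\rho_a\rho_a=\langle f^\circ,h\rangle\le K^{-1}\sum_k|w_k'f^\circ|.$$
If $|f|_2\ge1/2$, the $b$-coefficients of $f^\circ/|f|_2$ are at most $2\tau+2N^{-1/2}\le\gamma$ in absolute value for large $n$. Lemma A2 then gives $|f|_2\le\sqrt{2/\pi}+O(\gamma^{1/3})$. This bound is trivial if $|f|_2<1/2$. By Cauchy–Schwarz it also bounds $E\langle z,f\rangle$.

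These estimates are uniform over procedures, so
$$P_p^+(W)\le K^2N^{-1/q}\big(\sqrt{2/\pi}+O(\gamma^{1/3})+o(1)\big)^2 .$$
Compare with (A3), let $n\to\infty$, and then let $\gamma\to0$. This gives $\sup_W\Pi_p(W)\ge\pi/2$. ∎

### A.5 Theorem 3

**Part (a).** Suppose $0\le B\le A$, and let $\lambda\in\mathbb R^N$ list the eigenvalues of $AA'$. For integer $j$, the trace of $(BB')^j$ is a polynomial in the entries of $B$ with nonnegative coefficients. So $\|B\|_{2j}^2\le\|\lambda\|_j$.

Put $\vartheta=m(m+1-p)/p$, so that $1/p=\vartheta/m+(1-\vartheta)/(m+1)$. By Hölder's inequality,
$$\|B\|_{2p}^2\le\|\lambda\|_m^{\vartheta}\|\lambda\|_{m+1}^{1-\vartheta}\le N^{\vartheta(1/m-1/p)}\|\lambda\|_p=N^{\kappa(p)}\|A\|_{2p}^2 .$$
Apply this to $B=WD_\ell^{-1/2}$ and $A=\tilde WD_\ell^{-1/2}$ for $\tilde W\ge W$. Lemma 1 gives $\Gamma_p(W)^2\le N^{\kappa(p)}\Gamma_p^+(W)^2$, and Theorem 1 gives the claim.

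**A reduction.** Let $B$ be a real matrix with no zero column, and let $A$ be its entrywise absolute value. The matrices $A\pm\alpha B$ are nonnegative and differ by $2\alpha B$. One of them, which we call $W$, therefore has $\Gamma_p(W)\ge\alpha\Gamma_p(B)$. Call the other $W^\flat$.

If a procedure with $\|Q\|_q=1$ has $E[z'W^\flat g]\ge0$, then (A1) gives $E[z'Wg]\le2E[z'Ag]\le\Gamma_p(A)$. Its precision is thus at most $4\Gamma_p(A)^2$. By Theorem 1, the price of this single requirement is at least
$$\frac{\alpha^2}{2\pi}\cdot\frac{\Gamma_p(B)^2}{\Gamma_p(A)^2}.$$
Since $10\pi<32$, it remains to find $B$ with $\Gamma_p(B)^2/\Gamma_p(A)^2\ge N^{c(p)}/5$.

**Part (b).** We use a perturbation in the style of Boas (1962). Let $j=m+1$ and, for small $\epsilon>0$, let $\Phi(t)$ be the average of $|1+\epsilon\omega+t\omega^{-j}|^{2p}$ over the complex unit circle. Then $\Phi'(0)$ is $2p$ times the constant term of $(1+\epsilon\omega)^p(1+\epsilon\omega^{-1})^{p-1}\omega^j$. That is,
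$$\Phi'(0)=2p\binom{p-1}{j}\epsilon^j+O(\epsilon^{j+2}).$$
Exactly one of the factors $p-1,\dots,p-j$ is negative, so $\Phi'(0)<0$ for small $\epsilon$. Hence $\Phi(-t)>\Phi(t)$ for some $t>0$.

Let $S$ be the $n\times n$ cyclic shift, and set
$$A_0=I+\epsilon S+tS^{-j},\qquad B_0=I+\epsilon S-tS^{-j}.$$
For large $n$, $A_0$ is the entrywise absolute value of $B_0$. Also, $n^{-1}\|A_0\|_{2p}^{2p}$ and $n^{-1}\|B_0\|_{2p}^{2p}$ are Riemann sums for $\Phi(t)$ and $\Phi(-t)$. Fix such an $n$ with $\|B_0\|_{2p}^2/\|A_0\|_{2p}^2=n^{c}$ for some $c>0$. Let $A$ and $B$ be the $d$th Kronecker powers of $A_0$ and $B_0$, so that $N=K=n^d$.

Any convolution matrix $X$ on a finite abelian group has $\Gamma_p(X)=\sqrt K\|X\|_{2p}$. The upper bound follows from (3) with uniform $\ell$. The lower bound follows from (3) with $Q\propto(XX')^{p-1}$, because $(X'X)^p$ has a constant diagonal. Therefore $\Gamma_p(B)^2/\Gamma_p(A)^2=N^c$.

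**Part (c).** The following matrix records inner products between two families of stabilizer states, generalizing the structure of the Mermin–Peres square (Mermin, 1990). We verify its properties directly.

Let $\mathbb F$ be a field with $r=2^n$ elements and let $\chi(t)=(-1)^{\operatorname{Tr}t}$, so that $\chi(t^2)=\chi(t)$. Index rows by $(a,b,u)\in\mathbb F^3$ and columns by $(c,e,v)\in\mathbb F^3$. Define
$$\varphi=ac+a^2e+bc^2,\qquad A=\mathbf 1[u+v=\varphi],\qquad B=\chi(be)\,\mathbf 1[u+v=\varphi].$$
The rank of $B$ is at most $r^2$, because
$$B=\frac1r\sum_{(t,t')\in\mathbb F^2}\chi(a^2tt'+ut+bt')\cdot\mathbf 1[t'=c^2t+e]\,\chi(vt).$$
Indeed, substituting $t'=c^2t+e$ and using $\chi(a^2c^2t^2)=\chi(act)$ turns the summand into $\chi(be)\chi((\varphi+u+v)t)$.

Next, $A=r^{-1}\sum_{\lambda\in\mathbb F}\chi(\lambda u)\chi(\lambda v)\chi(\lambda\varphi)$. So the singular values of $A$ are those of the matrices $H_\lambda=(\chi(\lambda\varphi))$, with rows indexed by $(a,b)$ and columns by $(c,e)$. The matrix $H_0$ consists of ones. For $\lambda\ne0$, distinct rows of $H_\lambda$ are orthogonal. Summing over $e$ shows this when the values of $a$ differ, and summing over $c$ shows it otherwise.

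Let $M=\lceil r^{1/(p-1)}\rceil$. Since $p\ge3/2$, we have $M\le r^2$. Sample $M$ pairs $(a,b)$ and $M$ pairs $(c,e)$ independently and uniformly, with replacement. Restrict $A$, $B$, and $H_\lambda$ to these pairs, keeping all $u$ and $v$, so that $N=K=rM$. The rank bound and the description of the singular values continue to hold.

For $\lambda\ne0$, the inner product of two sampled rows of $H_\lambda$ has mean square $M^2$ if their labels coincide and $M$ otherwise. Hence
$$E\|H_\lambda\|_4^4\le M^3+M^2\big(M^2/r^2+M\big)\le3M^3 .$$
Fix a sample with $\sum_{\lambda\ne0}\|H_\lambda\|_4^4\le3rM^3$. We also have $\sum_{\lambda\ne0}\|H_\lambda\|_2^2\le rM^2$. Hölder's inequality and $r\le M^{p-1}$ give
$$\|A\|_{2p}^{2p}\le M^{2p}+3rM^{p+1}\le4M^{2p}.$$
By (3) with uniform $\ell$, $\Gamma_p(A)^2\le4KM^2$.

Each column of $B$ has squared length $M$. In (3), take $Q$ to be $r^{-2/q}$ times the projection onto the column space of $B$. This gives
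$$\Gamma_p(B)^2\ge K^2Mr^{-2/q}=KM^2r^{2/p-1}.$$
Finally, $r^{p/(p-1)}\le N\le2r^{p/(p-1)}$. So consecutive sizes have bounded ratios, and
$$\frac{\Gamma_p(B)^2}{\Gamma_p(A)^2}\ge\frac{r^{2/p-1}}4\ge\frac{(N/2)^{\kappa(p)}}4\ge\frac{N^{\kappa(p)}}5 .$$
∎

### A.6 Proposition 1

Let $(Q,T,R)$ be the solution of (2) from Appendix A.3. For a diagonal matrix $S$ of signs, $(SQS,-STS,SRS)$ also satisfies (2). Averaging over all such $S$ shows that $(\operatorname{diag}Q,-\operatorname{diag}T,I)$ satisfies (2), where $\operatorname{diag}$ keeps only the diagonal.

Average this solution with the original one. The new cross-covariance $(T-\operatorname{diag}T)/2$ is nonnegative and has zero diagonal. Its inner product with $W$ is $\Gamma_p(W)/2$, because $w_{ii}=0$. The new correlation matrix $(R+I)/2$ has no perfect correlations. Theorem 1 gives (5) and a precision of at least $\Gamma_p(W)^2/(2\pi)\ge P_p^*(W)/(2\pi)$.

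For $p=1$, $T$ is proportional to $WD_\ell^{-1}$, which already vanishes wherever $W$ does. Perfect correlations arise only from proportional columns. ∎

### A.7 Proposition 2

Since $\tilde W$ has no zero column, some $\ell$ attains the infimum in (3) for $\tilde W$. Set
$$\nu=\frac{\sigma N^{1/(2p)}}{\Gamma_p(\tilde W)},\qquad\varepsilon=\nu\tilde WD_\ell^{-1/2}\eta,\qquad\eta\sim\mathcal N(0,I_K).$$
Then $\|E[\varepsilon\varepsilon']\|_p=N^{1/p}\sigma^2$, so this distribution is in $\mathcal F_p(\sigma)$.

Given $g$, the means in the two models differ by $b\tilde Wg$. This difference is produced by shifting $\eta$ by $(b/\nu)D_\ell^{1/2}g$, a vector of length at most $b/\nu$. The total variation distance is therefore at most $b/(\nu\sqrt{2\pi})$. Theorem 1 gives $V^*\le2\pi N^{1/p}\sigma^2/\Gamma_p(W)^2$, and the stated bound follows. ∎
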